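# QUASICONVEX SET OPTIMIZATION WITH RESPECT TO VARIABLE DOMINATION STRUCTURES: WELL-POSEDNESS ON A NOWHERE LOCALLY COMPACT SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Köbis, Le, Tammer and Yao showed that quasiconvex set optimization problems with a variable domination structure are, under closedness and cone assumptions, well-posed at their strictly minimal solutions if the decision space is locally compact. We examine how far local compactness can be relaxed. We construct a bounded, closed, convex subset of $L^p[0,1]$, $0\le p<1$, which is nowhere locally compact and on which the conclusion holds for every problem satisfying their other hypotheses. In this set, every decreasing sequence of nonempty closed convex subsets has a nonempty intersection and converges to it in the Hausdorff metric. No such example exists in a metrizable locally convex space, or among the subsets of $L^p$ that are bounded in $L^1$. An application to uncertain optimization is given.

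2020 *Mathematics Subject Classification.* 49K40, 90C29, 90C48, 46A16, 52A07.

*Key words and phrases.* Set optimization, variable domination structures, well-posedness, quasiconvexity, non-locally convex spaces.

## 1. Introduction

In the set approach of Kuroiwa [13], the values of a set-valued objective map are compared by a relation between sets. Eichfelder and Pilecka [5] extended such relations to cones that vary from point to point. A basic requirement on the resulting problems is well-posedness: a feasible point whose value is almost as good as that of a solution should lie close to that solution.

The classical criteria for well-posedness of quasiconvex problems rest on compactness. For scalar problems we refer to Beer and Lucchetti [2] and to the monograph [4]. Set optimization with a fixed cone is treated in [7, 11]. For variable domination structures, Köbis, Le, Tammer and Yao [12] used a scalarizing functional to obtain two classes of problems that are well-posed at every strictly minimal solution. In the first class the feasible set is compact [12, Theorem 5.10]. In the second, the objective is quasiconvex and the decision space is a locally compact metric space [12, Theorem 5.13]. The second result does not assume a norm or local convexity.

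We ask whether a closed convex feasible set on which the conclusion of [12, Theorem 5.13] always holds must be locally compact. In metrizable locally convex spaces it must. Our main result is that in general it need not be. We construct a bounded, closed, convex set $S_*\subset L^p[0,1]$, $0\le p<1$, no point of which has a compact neighborhood in $S_*$. Nevertheless, every problem on $S_*$ that satisfies the cone, closedness and quasiconvexity hypotheses of [12] is well-posed at each strictly minimal solution.

The set has a stronger property. Every decreasing sequence of nonempty closed convex subsets of $S_*$ converges in the Hausdorff metric to its intersection, just as in a compact set. In particular, every lower semicontinuous quasiconvex function on $S_*$ attains its infimum, and all its minimizing sequences approach the set of minimizers. The semicontinuous setting of [12] matters here, because the continuous quasiconvex functions on $S_*$ are constant.

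The closest earlier results concern the existence half of this statement. By the theorem of Bukhvalov and Lozanovskii [3], a decreasing sequence of nonempty convex sets that are bounded in $L^1$ and closed in measure has a nonempty intersection. Žitković [15] developed this property under the name convex compactness. Such sets do not answer our question: we show that they have the well-posedness property only if they are compact. Kardaras and Žitković [10, Example 1.2] gave a sequence whose tails all have the closed convex hull $L^0_+$. That hull is unbounded, and the property is lost on passing to an almost everywhere convergent subsequence. Our set is bounded, and it is the closed convex hull of *every* subsequence of one sequence.

The building blocks of the construction are independent heavy-tailed random variables, as in the needle point method of Roberts [14] (see also [8]). We estimate them by the truncation argument of the weak law of large numbers [6]; a version of that law with random centering terms is proved in [9]. Roberts used needle points to obtain a compact set. Here the centering terms are fed back into the construction, so that they run densely through the noncompact set being built. We know of no earlier example with the properties of $S_*$, even for scalar objectives.

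Section 2 collects the notation and the assumptions. The set $S_*$ is constructed in Section 3, and its sequences and convex subsets are described in Section 4. Section 5 contains the well-posedness theorem and the cases in which local compactness is necessary. Section 6 treats uncertain problems.

## 2. Preliminaries

Let $X$ be a real linear topological space whose topology is given by a translation invariant metric $d$, and let $S\subseteq X$ be nonempty, closed and convex. For nonempty sets $C,D\subseteq X$ and a sequence $(x_n)$ in $X$ we write
$$e(C,D):=\sup_{x\in C}d(x,D),\qquad \operatorname{core}(x_n):=\bigcap_{m}\operatorname{cl}\operatorname{conv}\{x_n\mid n\ge m\}.$$

Measurable functions on $[0,1]$ are regarded as random variables, with expectation $\mathbb E$. The space $L^0$ carries the metric $\mathbb E\min\{1,|x-y|\}$ of convergence in measure. For $0<p<1$, the space $L^p$ carries the metric $\nu_p(x-y)$, where $\nu_p(x):=\mathbb E|x|^p$. These spaces are complete and separable, and
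$$\nu_p(x+y)\le\nu_p(x)+\nu_p(y),\qquad \nu_p(tx)=|t|^p\nu_p(x).$$

Let $Y$ be a real linear topological space and $\mathcal K:Y\rightrightarrows Y$. For nonempty $A,B\subseteq Y$ we put
$$A^\uparrow:=\bigcup_{a\in A}(a+\mathcal K(a)),\qquad A\preceq B\ :\Longleftrightarrow\ B\subseteq A^\uparrow .$$
This is the relation $\preceq_l^{\mathcal K}$ of [5, 12]. We write $A\sim B$ if $A\preceq B$ and $B\preceq A$. Given $F:S\rightrightarrows Y$ with nonempty values, we consider
$$\text{(P)}\qquad \mathcal K-\min_{x\in S}F(x)$$
and its sublevel sets $L(B):=\{x\in S\mid F(x)\preceq B\}$.

**Assumption (A).**

- (A1) Each $\mathcal K(y)$ is a closed convex cone different from $Y$, and $K:=\bigcap_{y\in Y}\mathcal K(y)$ has an interior point $k^0$.
- (A2) All sets $F(x)^\uparrow$ and all sublevel sets $L(B)$ are closed.
- (A3) $F$ is $\mathcal K$-quasiconvex, that is, $F(x_1)^\uparrow\cap F(x_2)^\uparrow\subseteq F(\lambda x_1+(1-\lambda)x_2)^\uparrow$ for all $x_1,x_2\in S$ and $\lambda\in[0,1]$.

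Condition (A3) says that each $L(\{y\})$ is convex. Since $L(B)=\bigcap_{y\in B}L(\{y\})$, closedness and convexity of sublevel sets need only be checked for singletons. At times we also require
$$\mathcal K(y+v)\subseteq\mathcal K(y)\qquad\text{for all }y\in Y,\ v\in\mathcal K(y).\tag{2.1}$$
Together with (A1), this makes $\preceq$ transitive [12, Theorem 2.4].

**Definition 2.1** ([12]). Let $\bar x\in S$.

(a) $\bar x$ is a *minimal solution* of (P) if $F(x)\preceq F(\bar x)$ implies $F(x)\sim F(\bar x)$. It is a *strictly minimal solution* if $F(x)\preceq F(\bar x)$ implies $x=\bar x$.

(b) A sequence $(x_n)$ in $S$ is *minimizing at* a minimal solution $\bar x$ if $F(x_n)\preceq F(\bar x)+v_n$ for some $v_n\in K\setminus\{0\}$ with $v_n\to0$.

(c) (P) is *well-posed at* $\bar x$ if $\bar x$ is strictly minimal and every minimizing sequence at $\bar x$ converges to $\bar x$.

**Remark 2.2.** Theorem 5.13 of [12] asserts well-posedness at every strictly minimal solution under (A), (2.1) and local compactness of $X$. Closedness of $S$ is not listed there, but it is needed. Take $S=\{x\in\mathbb R^2\mid x_2>0\}\cup\{0\}$, $F(x)=\{x_2\}$ and $\mathcal K\equiv\mathbb R_+$. The origin is strictly minimal, and the sequence $(1,1/n)$ is minimizing.

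Our arguments use two properties of the feasible set alone.

**Definition 2.3.** In the following, $C_1\supseteq C_2\supseteq\cdots$ ranges over all decreasing sequences of nonempty closed convex subsets of $S$, and $C:=\bigcap_nC_n$.

(a) $S$ has *property (W)* if $e(C_n,C)\to0$ whenever $C$ is a singleton.

(b) $S$ has *property (H)* if $C\neq\emptyset$ and $e(C_n,C)\to0$ for every such sequence.

Clearly, (H) implies (W), and compact sets have (H).

## 3. A convex set generated by every subsequence of a sequence

### 3.1. The construction

We begin with an estimate for weighted sums of heavy-tailed variables.

**Lemma 3.1.** *Let $1\le M<N$ and $\Lambda:=\ln(N/M)\ge1$. Let $\eta_1,\eta_2,\dots$ be independent random variables, each having the density $1/(\Lambda s^2)$ on $[M,N]$ and its remaining mass at $0$. For $t\geq0$ put $w(t):=\mathbb E[\eta_1\mathbf 1_{\{t\eta_1\le1\}}]$.*

(a) *The function $w$ is continuous with values in $[0,1]$. It equals $1$ on $[0,1/N]$ and $0$ on $[1/M,\infty)$.*

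(b) *Let $(b_n)$ be nonnegative and finitely supported, and suppose that $\sigma:=\Lambda^{-1}\sum_n\min\{b_n,Nb_n^2\}\le1$. Then, for $0<p<1$,*
$$\nu_p\Big(\sum_nb_n\big(\eta_n-w(b_n)\big)\Big)\le\gamma_p\,\sigma^{p/2},\qquad \gamma_p:=1+\frac1{1-p}.$$

*Proof.* The density has mass at most $1/(\Lambda M)\le 1$, so the distribution exists. Its mean is $1$, and $w(t)=\Lambda^{-1}\ln(1/(tM))$ for $1/N\le t\le1/M$. This gives (a).

For (b), we may omit the terms with $b_n=0$. Write the sum as $Z'+Z''$, where
$$Z':=\sum_nb_n\big(\eta_n\mathbf 1_{\{b_n\eta_n\le1\}}-w(b_n)\big),\qquad Z'':=\sum_nb_n\eta_n\mathbf 1_{\{b_n\eta_n>1\}}.$$
The terms of $Z'$ are independent and centered. Hence
$$\mathbb E(Z')^2\le\Lambda^{-1}\sum_nb_n^2\min\{N,1/b_n\}=\sigma,$$
and $\nu_p(Z')\le\sigma^{p/2}$ by Jensen's inequality. Only terms with $b_n>1/N$ contribute to $Z''$, so
$$\nu_p(Z'')\le\sum_{b_n>1/N}\frac{b_n^p}{\Lambda}\int_{1/b_n}^\infty s^{p-2}\,ds=\sum_{b_n>1/N}\frac{b_n}{\Lambda(1-p)}\le\frac{\sigma}{1-p}.$$
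Since $\sigma\le\sigma^{p/2}$, the assertion follows. □

Consider the finitely supported sequences $(\lambda_m)_{m\ge0}$ of nonnegative rationals with sum at most $1$. We list them as $(\lambda_{k,m})_{m\ge 0}$, $k=1,2,\dots$, so that each occurs infinitely often and $\lambda_{k,m}=0$ for $m\ge k$.

Put $\xi_0:=1$, $z_0:=0$ and $N_0:=1$. For $k=1,2,\dots$ we carry out the following steps.

1. Set $z_k:=\sum_{m<k}\lambda_{k,m}\xi_m$ and $D_k:=1+\|z_k-z_{k-1}\|_\infty$.
2. Choose an integer $N_k$ with
$$\Lambda_k:=\ln(N_k/N_{k-1})\ge(2k+7)\,4^kD_k^2.\tag{3.1}$$
3. Choose independent variables $\eta_{k,n}$, $n\ge k$, as in Lemma 3.1 with $(M,N)=(N_{k-1},N_k)$. Let $w_k$ be the corresponding function $w$.
4. Set
$$\xi_k:=\sum_{l=1}^k(z_l-z_{l-1})\,\eta_{l,k}.\tag{3.2}$$

By induction, each of these random variables is bounded, so $D_k<\infty$. Also $N_k\ge2N_{k-1}$. No independence between different values of $k$ will be needed.

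**Definition 3.2.** Let $Q_0:=\{0\}$, $Q_n:=\operatorname{conv}\{0,\xi_0,\dots,\xi_{n-1}\}$ for $n\geq 1$, and $Q:=\bigcup_nQ_n$. The set $S_*$ is the closure of $Q$ in $L^0$.

### 3.2. Boundedness and averages

For $n\geq 0$ and $t\ge0$ we introduce the centering term
$$h_n(t):=\sum_{k=1}^nw_k(t)(z_k-z_{k-1}),$$
which is continuous in $t$. If $w_{k+1}(t)>0$, then $t<1/N_k$ and so $w_k(t)=1$. Hence $1\ge w_1(t)\ge w_2(t)\ge\dots\ge0$. Summation by parts shows that $h_n(t)$ is a convex combination of $z_0,\dots,z_n$. Together with Lemma 3.1(a), this gives
$$h_n(t)\in Q_n,\qquad h_n(t)=h_{\min\{n,k\}}(t)\ \text{ if }t\ge1/N_k,\qquad h_k(1/N_k)=z_k.\tag{3.3}$$
For $t>0$ we denote by $h(t)$ the common value of $h_n(t)$ for all large $n$.

Let $\mathcal B$ be the set of finitely supported sequences $b=(b_n)_{n\ge0}$ in $[0,1]$ such that
$$\sum_{n\ge k,\ b_n>1/N_k}b_n\le1\qquad\text{for all }k\ge1.\tag{3.4}$$
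Replacing entries by $0$ preserves membership in $\mathcal B$. Moreover, every $b\in\mathcal B$ satisfies
$$\sum_{b_n>1/N_k}b_n\le k+1\qquad\text{for all }k\ge1.\tag{3.5}$$
For finitely supported $b\geq 0$ we define
$$\Psi(b):=\sum_nb_n\big(\xi_n-h_n(b_n)\big).$$

The next lemma removes the self-reference from the construction. It writes every point of $Q$ as a sum of centered terms.

**Lemma 3.3.** $Q\subseteq\Psi(\mathcal B)$.

*Proof.* Let $x=\sum_{n=0}^ma_n\xi_n$ with $a_n\ge0$ and $\sum_na_n\le1$. Put $b_n:=0$ for $n>m$. For $n=m,m-1,\dots,0$ in turn, define
$$b_n:=a_n+\sum_{l=n+1}^mb_l\,\pi_{l,n},\tag{3.6}$$
and then choose numbers $\pi_{n,i}\ge0$, $0\le i<n$, with sum at most $1$, such that
$$h_n(b_n)=\sum_{i<n}\pi_{n,i}\,\xi_i,\qquad \pi_{n,i}=0\ \text{ whenever }b_n\ge1/N_i.$$
This is possible by (3.3), applied for $b_n>0$ with the least $k$ such that $b_n\ge1/N_k$.

Multiplying (3.6) by $\xi_n$ and summing, we get $\sum_nb_n\xi_n=x+\sum_lb_lh_l(b_l)$. Thus $x=\Psi(b)$.

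Now fix $0\le k\le m$. Summing (3.6) over $n\ge k$ yields
$$\sum_{l=k}^mb_l\Big(1-\sum_{n=k}^{l-1}\pi_{l,n}\Big)=\sum_{n=k}^ma_n\le1.$$
Each bracket is nonnegative. It equals $1$ if $l=k$, and also if $b_l>1/N_k$. This proves $b_k\le1$ and (3.4). □

**Lemma 3.4.** *For $0<p<1$ and $\delta>0$, let*
$$\omega_p(\delta):=\sup\{\nu_p(\Psi(b))\mid b\in\mathcal B,\ \max_nb_n\le\delta\}.$$
*Then $\omega_p(1)<\infty$, and $\omega_p(\delta)\to0$ as $\delta\to0$.*

*Proof.* Let $b\in\mathcal B$ and $k\ge1$. We group the entries according to $1/N_j<b_n\le1/N_{j-1}$. By (3.5) and $N_j\geq 2N_{j-1}$,
$$\sum_{b_n\le1/N_k}b_n^2\le\sum_{j>k}\frac{j+1}{N_{j-1}}\le\frac1{N_k}\sum_{i\ge0}\frac{k+2+i}{2^i}=\frac{2k+6}{N_k}.\tag{3.7}$$
From (3.4), (3.7) and (3.1) we obtain
$$\sigma_k:=\Lambda_k^{-1}\sum_{n\ge k}\min\{b_n,N_kb_n^2\}\le\frac{2k+7}{\Lambda_k}\le4^{-k}D_k^{-2}.$$
By (3.2),
$$\Psi(b)=b_0+\sum_{k\ge1}(z_k-z_{k-1})\sum_{n\ge k}b_n\big(\eta_{k,n}-w_k(b_n)\big).$$
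Lemma 3.1(b) therefore gives
$$\nu_p(\Psi(b))\le b_0^p+\gamma_p\sum_{k\ge1}(D_k^2\sigma_k)^{p/2}.\tag{3.8}$$
The $k$-th term of the series is at most $2^{-kp}$, so $\omega_p(1)<\infty$.

If $\max_nb_n\le\delta$, then (3.5) and (3.7) imply
$$\sum_nb_n^2\le\theta(\delta):=\inf_{j\ge1}\Big((j+1)\delta+\frac{2j+6}{N_j}\Big),$$
and $\theta(\delta)\to0$ as $\delta\to0$. Since $\sigma_k\le N_k\theta(\delta)$, estimate (3.8) yields
$$\omega_p(\delta)\le\delta^p+\gamma_p\sum_{k\ge1}\min\{4^{-k},D_k^2N_k\theta(\delta)\}^{p/2}.$$
The right-hand side tends to $0$ by dominated convergence. □

The basic properties of $S_*$ now follow.

**Proposition 3.5.** *Let $0<p<1$.*

(a) *$\mu_p:=\sup_{x\in S_*}\nu_p(x)$ is finite. The set $S_*$ is closed and convex in $L^p$, and the topologies of $L^0$ and $L^p$ agree on it.*

(b) *For every $z\in S_*$ and $\varepsilon>0$ there are arbitrarily large $k$ such that*
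$$\nu_p\Big(\frac1{N_k}\sum_{n\in J}\xi_n-z\Big)<\varepsilon\qquad\text{for every }J\subseteq\{k,k+1,\dots\}\text{ with }|J|=N_k.$$
*In particular, every subsequence of $(\xi_n)$ has the closed convex hull $S_*$.*

(c) *No point of $S_*$ has a compact neighborhood in $S_*$.*

*Proof.* (a) Lemmas 3.3 and 3.4 and Fatou's lemma give $\mu_p\le\omega_p(1)$. The same bound for an exponent in $(p,1)$ shows that the functions $|x-y|^p$, $x,y\in S_*$, are uniformly integrable. Hence convergence in measure within $S_*$ implies convergence in $L^p$. The remaining assertions are clear.

(b) The sequence $b:=\mathbf 1_J/N_k$ belongs to $\mathcal B$. By (3.3),
$$\Psi(b)=\frac1{N_k}\sum_{n\in J}\xi_n-z_k.$$
The quantity in (b) is thus at most $\omega_p(1/N_k)+\nu_p(z_k-z)$. By the choice of the numbers $\lambda_{k,m}$, every point of $S_*$ is a cluster point of $(z_k)$. This proves (b).

(c) Suppose that a subsequence of $(\xi_n)$ converges to $x$. For fixed $k$, the averages of $N_k$ consecutive terms of this subsequence also converge to $x$. By (b), $\nu_p(x-z)\le\varepsilon$ for all $z\in S_*$ and $\varepsilon>0$. This is impossible, since $0,1\in S_*$. So $S_*$ is not compact.

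By (a), every neighborhood of a point $x$ in $S_*$ contains $(1-t)x+tS_*$ for small $t>0$. This set is closed and not compact. □

## 4. Sequences and closed convex subsets of $S_*$

The following theorem replaces sequential compactness. Along a subsequence, every sequence in $S_*$ approaches a point or a homothetic copy of $S_*$, and its convex combinations fill that copy.

**Theorem 4.1.** *Let $0<p<1$. Every sequence in $S_*$ has a subsequence $(x_j)$ for which there are $y\in L^p$ and $\rho\in[0,1]$ such that, in $L^p$,*
$$d(x_j,\,y+\rho S_*)\to0\qquad\text{and}\qquad y+\rho S_*\subseteq\operatorname{core}(x_j).$$

*Proof.* **Step 1: choice of the subsequence.** By Lemma 3.3 and Proposition 3.5(a), there are $b^j\in\mathcal B$ with $x_j-\Psi(b^j)\to0$. Enumerate the nonnegative integers as $n(j,1),n(j,2),\dots$ so that
$$c_{j,i}:=b^j_{n(j,i)}$$
is nonincreasing in $i$. By (3.5), $c_{j,i}\le1/N_k$ whenever $i>(k+1)N_k$. Hence there are numbers $\delta_i\downarrow0$ with $c_{j,i}\le\delta_i$ for all $j$.

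After passing to a diagonal subsequence, we may assume for every $i$ that $c_{j,i}\to c_i$, and that $n(j,i)$ either tends to infinity or eventually equals some $n_i$. Put
$$I_\infty:=\{i\mid c_i>0,\ n(j,i)\to\infty\},\qquad I_0:=\{i\mid c_i>0\}\setminus I_\infty .$$

**Step 2: definition of $\rho$ and $y$.** Let $I\subseteq I_\infty$ be finite, and choose $k$ with $c_i>1/N_k$ for all $i\in I$. For large $j$ we have $n(j,i)\ge k$ and $c_{j,i}>1/N_k$ for all $i\in I$. So (3.4) gives $\sum_{i\in I}c_i\le1$. Consequently,
$$\rho:=\sum_{i\in I_\infty}c_i\le1,\qquad \rho_r:=\sum_{i\in I_\infty,\ i>r}c_i\to0\quad(r\to\infty).$$

The set $S_*$ is bounded, closed and convex, and it contains $0$. Therefore, for any points $u_i\in S_*$, the series $\sum_{i\in I_\infty}c_iu_i$ converges to a point of $\rho S_*$, and
$$\nu_p\Big(\sum_{i\in I_\infty,\ i>r}c_iu_i\Big)\le\mu_p\rho_r^p.\tag{4.1}$$

Next, let $I\subseteq I_0$ be finite and nonempty. The indices $n_i$, $i\in I$, are distinct. Consider the sequence with the entry $c_i$ at $n_i$ for $i\in I$, and $0$ elsewhere. It belongs to $\mathcal B$, because $c_i>1/N_k$ implies $c_{j,i}>1/N_k$ for large $j$. Hence
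$$\nu_p\Big(\sum_{i\in I}c_i\big(\xi_{n_i}-h_{n_i}(c_i)\big)\Big)\le\omega_p(\delta_{\min I}).\tag{4.2}$$
By Lemma 3.4, the corresponding series over $I_0$ converges. We may thus define
$$y:=\sum_{i\in I_0}c_i\big(\xi_{n_i}-h_{n_i}(c_i)\big)-\sum_{i\in I_\infty}c_ih(c_i),\qquad s_j:=\sum_{i\in I_\infty}c_i\,\xi_{n(j,i)}\in\rho S_* .$$

**Step 3: $x_j-y-s_j\to0$.** We compare
$$\Psi(b^j)=\sum_ic_{j,i}\big(\xi_{n(j,i)}-h_{n(j,i)}(c_{j,i})\big)$$
with $y+s_j$ term by term. For each fixed $i$, the difference of the $i$-th terms tends to $0$ as $j\to\infty$:

- For $i\in I_0$, this follows from the continuity of $h_{n_i}$.
- For $i\in I_\infty$, we have $(c_{j,i}-c_i)\xi_{n(j,i)}\to0$ by boundedness. Choose $k$ with $c_i>1/N_k$. For large $j$, (3.3) gives $h_{n(j,i)}(c_{j,i})=h_k(c_{j,i})$, which tends to $h_k(c_i)=h(c_i)$.
- If $c_i=0$, then $y+s_j$ has no $i$-th term, and $\nu_p$ of the $i$-th term of $\Psi(b^j)$ is at most $2\mu_pc_{j,i}^p$.

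The terms of $\Psi(b^j)$ with $i>r$ together contribute at most $\omega_p(\delta_r)$. Using (4.1) and (4.2) for the other tails, we obtain
$$\limsup_{j\to\infty}\nu_p(x_j-y-s_j)\le2\omega_p(\delta_r)+2\mu_p\rho_r^p$$
for every $r$. Letting $r\to\infty$ proves the claim, and with it the first assertion of the theorem.

**Step 4: the core.** Fix $z\in S_*$, an index $m$ and $\varepsilon>0$. Choose $r\ge1$ with $2\mu_p\rho_r^p<\varepsilon$. Take $k$ from Proposition 3.5(b) for $z$ and $\varepsilon/r$, and put $N:=N_k$.

By Step 3 and the definition of $I_\infty$, there are indices $m\le j_1<\dots<j_N$ such that $\nu_p(x_{j_l}-y-s_{j_l})<\varepsilon/N$ for all $l$, and
$$k\le n(j_1,i)<\dots<n(j_N,i)\qquad\text{for all }i\in I_\infty\text{ with }i\le r.$$
For $i\in I_\infty$ put $u_i:=N^{-1}\sum_{l=1}^N\xi_{n(j_l,i)}\in S_*$. If $i\le r$, then $\nu_p(u_i-z)<\varepsilon/r$. Now
$$\frac1N\sum_{l=1}^Nx_{j_l}-(y+\rho z)=\frac1N\sum_{l=1}^N(x_{j_l}-y-s_{j_l})+\sum_{i\in I_\infty,\,i\le r}c_i(u_i-z)+\sum_{i\in I_\infty,\,i>r}c_i(u_i-z).$$
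Each of the three sums on the right has $\nu_p$-value at most $\varepsilon$, the last one by (4.1). As $m$ and $\varepsilon$ were arbitrary, $y+\rho z\in\operatorname{core}(x_j)$. □

**Corollary 4.2.** *Regard $S_*$ as a subset of $L^p$, where $0\le p<1$.*

(a) *$S_*$ has property (H).*

(b) *Every noncompact closed convex subset of $S_*$ contains a set $y+\rho S_*$ with $\rho>0$.*

(c) *Every lower semicontinuous quasiconvex function $f:S_*\to[-\infty,+\infty]$ attains its infimum, and $f(x_n)\to\inf f$ implies $d(x_n,\operatorname{argmin}f)\to0$.*

*Proof.* The closed subsets of $S_*$ do not depend on $p$, and convergence to $0$ in $L^p$ implies convergence in measure. So we may assume $p>0$.

(a) Let $C_n$ and $C$ be as in Definition 2.3, and take any points $x_n\in C_n$. The core of every subsequence of $(x_n)$ lies in $C$. By Theorem 4.1, $C\ne\emptyset$ and $\liminf_nd(x_n,C)=0$. Since the points $x_n$ were arbitrary and $e(C_n,C)$ is nonincreasing, $e(C_n,C)\to0$.

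(b) Apply Theorem 4.1 to a sequence in the subset that has no convergent subsequence. This excludes $\rho=0$.

(c) We may assume $\inf f<+\infty$. Apply (a) to $C_n:=\{f\le\alpha_n\}$, where $\alpha_n$ decreases strictly to $\inf f$. □

## 5. Pointwise well-posedness with respect to variable domination structures

We first show that property (W) is exactly what the conclusion of [12, Theorem 5.13] requires of the feasible set.

**Proposition 5.1.** *Let $\mathcal K$ satisfy (A1).*

(a) *If $S$ has (W) and $F$ satisfies (A2) and (A3), then (P) is well-posed at every strictly minimal solution.*

(b) *If $S$ does not have (W) and $\mathcal K$ satisfies (2.1), then there is a single-valued $F$ satisfying (A2) and (A3) that has a strictly minimal solution at which (P) is not well-posed.*

*Proof.* (a) For a minimal solution $\bar x$, consider the closed convex sets
$$C_m:=L\big(F(\bar x)+\tfrac1mk^0\big).$$
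Since $A^\uparrow+K\subseteq A^\uparrow$ for every $A$, they decrease and contain $L(F(\bar x))$, which contains $\bar x$. Since each $F(x)^\uparrow$ is closed, their intersection is $L(F(\bar x))$.

Let $(x_n)$ be minimizing at $\bar x$, with $v_n$ as in Definition 2.1. For fixed $m$ and large $n$ we have $\frac1mk^0-v_n\in K$, and hence $x_n\in C_m$. Thus
$$\limsup_{n\to\infty}d\big(x_n,L(F(\bar x))\big)\le\inf_m e\big(C_m,L(F(\bar x))\big).\tag{5.1}$$
If $\bar x$ is strictly minimal, then $L(F(\bar x))=\{\bar x\}$, and the right-hand side vanishes by (W).

(b) There are decreasing closed convex sets $C_n\subseteq S$ with intersection $\{\bar x\}$, and points $x_n\in C_n$ with $x_n\not\to\bar x$. We may assume $C_1=S$. Put
$$f(x):=\inf\{1/n\mid x\in C_n\},\qquad F(x):=\{f(x)k^0\}.$$
The sets $U_t:=tk^0+\mathcal K(tk^0)$ are closed, and by (2.1) they decrease as $t$ increases. Every nonempty subset of $\{0,1,\frac12,\frac13,\dots\}$ has a largest element. So for each $y\in Y$, the set
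$$L(\{y\})=\{x\in S\mid y\in U_{f(x)}\}$$
is empty, equals $\{\bar x\}$, or is one of the sets $C_n$. This proves (A2) and (A3).

If $F(x)\preceq F(\bar x)=\{0\}$, then $-f(x)k^0\in\mathcal K(f(x)k^0)$. A convex cone different from $Y$ cannot contain the negative of one of its interior points. Hence $f(x)=0$, that is, $x=\bar x$. So $\bar x$ is strictly minimal. Finally, $F(x_n)\preceq F(\bar x)+\frac1nk^0$, so $(x_n)$ is minimizing at $\bar x$. □

We can now state the main result.

**Theorem 5.2.** *Let $X=L^p[0,1]$ with $0\le p<1$. The set $S_*$ is bounded, closed, convex and nowhere locally compact. For every problem (P) with $S=S_*$ that satisfies Assumption (A), the following assertions hold.*

(a) *(P) is well-posed at every strictly minimal solution.*

(b) *If $\bar x$ is a minimal solution and $(x_n)$ is minimizing at $\bar x$, then*
$$d\big(x_n,\{x\in S_*\mid F(x)\sim F(\bar x)\}\big)\to0.$$

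(c) *If (2.1) holds as well, then for every $x^0\in S_*$ there is a minimal solution $\bar x$ with $F(\bar x)\preceq F(x^0)$.*

*Proof.* The properties of $S_*$ are those of Proposition 3.5. By Corollary 4.2, $S_*$ has (H). Thus (a) follows from Proposition 5.1(a). Assertion (b) follows from (5.1), because $L(F(\bar x))=\{x\mid F(x)\sim F(\bar x)\}$ for a minimal solution $\bar x$.

For (c), order the nonempty closed convex sets $L(F(x))$, $x\in L(F(x^0))$, by inclusion. Suppose that a chain of them has empty intersection. Since $S_*$ is a separable metric space, some countable subfamily has empty intersection. Its successive finite intersections are nonempty, which contradicts (H).

So every chain has a common point $u$, and by transitivity $L(F(u))$ is a lower bound of the chain. Zorn's lemma gives a minimal member $L(F(\bar x))$. If $F(x)\preceq F(\bar x)$, then $L(F(x))\subseteq L(F(\bar x))$. The two sets are therefore equal, and $F(\bar x)\preceq F(x)$. □

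**Remark 5.3.** (i) Parts (a) and (b) do not use (2.1). When (2.1) holds, [12, Theorem 5.6] turns (a) into Tykhonov well-posedness of the scalarized problems of [12].

(ii) Theorem 5.2 cannot be reduced to [12, Theorems 5.10 and 5.13] by passing to a sublevel set. The gauge $f(x):=\inf\{t>0\mid x\in tS_*\}$ is convex and lower semicontinuous on $S_*$, and its only minimizer is $0$. Its sublevel sets $tS_*$, $0<t\le1$, are nowhere locally compact.

(iii) Every continuous quasiconvex $f:S_*\to\mathbb R$ is constant. Indeed, let $f(z)<\alpha$. By Proposition 3.5(b), there is $k$ such that $f<\alpha$ at all averages of $N_k$ terms $\xi_n$ with distinct indices $n\ge k$. Longer averages are convex combinations of these, and they are dense in $S_*$. Hence $f\le\alpha$ on $S_*$.

It remains to determine where such an example cannot occur. The arguments for this use standard tools, through the following criterion.

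**Lemma 5.4.** *Suppose that a sequence $(x_n)$ in $S$ has no convergent subsequence, has a bounded convex hull, and has at most one point in its core. Then $S$ does not have (W).*

*Proof.* Let $\bar x$ be the point of the core, or any point of $S$ if the core is empty. Put
$$C_m:=\operatorname{cl}\operatorname{conv}\big(\{\bar x\}\cup\{x_n\mid n\ge m\}\big).$$
Every $x\in\bigcap_mC_m$ is a limit of points $(1-t_m)\bar x+t_mu_m$ with $t_m\in[0,1]$ and $u_m\in\operatorname{conv}\{x_n\mid n\ge m\}$. Pass to a subsequence along which $t_m\to t$.

If $t=0$, then $x=\bar x$ by boundedness. If $t>0$, then $u_m$ converges to a point of the core, and again $x=\bar x$. Thus $\bigcap_mC_m=\{\bar x\}$, although $x_m\in C_m$ and $x_m\not\to\bar x$. □

**Theorem 5.5.**

(a) *If $S$ is locally compact, then it has (W).*

(b) *If $X$ is locally convex and $S$ has (W), then $S$ is locally compact.*

(c) *If $X=L^p$ with $0\le p<1$, $\sup_{x\in S}\mathbb E|x|<\infty$ and $S$ has (W), then $S$ is compact.*

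*Proof.* (a) Let $\bigcap_nC_n=\{\bar x\}$. For small $\delta>0$, the set $\{x\in S\mid d(x,\bar x)=\delta\}$ is compact, so it is disjoint from some $C_n$. As $C_n$ is connected and contains $\bar x$, we get $e(C_n,\{\bar x\})\le\delta$.

(b) We first show that closed bounded subsets of $S$ are compact. Otherwise $S$ contains a bounded sequence without a convergent subsequence. Its convex hull is bounded by local convexity. Its closed linear span is separable and metrizable, so countably many continuous linear functionals separate the points of the span. Along a diagonal subsequence, each of these functionals converges. The core of that subsequence has at most one point, which contradicts Lemma 5.4.

Now suppose that $S$ is not locally compact at some point, say at $0$. Then no neighborhood of $0$ in $S$ is bounded. Let $\|\cdot\|_1\le\|\cdot\|_2\le\cdots$ be seminorms defining the topology. Since weakly bounded sets are bounded, for each $j$ some continuous linear functional $g_j$ is unbounded above on $\{x\in S\mid\|x\|_j\le1\}$. We choose the $g_j$ successively and enlarge the later seminorms each time, so that $|g_j|\le\|\cdot\|_{j+1}$. Scaling towards $0$, we find points $y_{j,m}\in S$ with
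$$\|y_{j,m}\|_j\to0,\qquad g_j(y_{j,m})\to+\infty\qquad(m\to\infty).$$

The closed convex sets
$$C_n:=\{x\in S\mid g_j(x)\ge n\|x\|_j\text{ for }j=1,\dots,n\}$$
decrease to $\{0\}$. Fix $n$ and put $u_0:=0$. For $l=1,\dots,n$, choose $m_l$ so large that $u_l:=u_{l-1}+\frac1ny_{l,m_l}$ satisfies
$$g_j(u_l)>n\|u_l\|_j+1\qquad\text{for all }j\le l.$$
This is possible: as $m\to\infty$, we have $\|y_{l,m}\|_j\to0$ for $j\le l$, $g_j(y_{l,m})\to0$ for $j<l$, and $g_l(y_{l,m})\to+\infty$.

The last point $u_n$ is an average of points of $S$, so it belongs to $C_n$. Thus every $C_n$ contains a point at which $g_1>1$, contrary to (W).

(c) Suppose that $(x_n)$ is a sequence in $S$ without a convergent subsequence. We use the subsequence splitting lemma [1, Section 5.2]: every bounded sequence in $L^1$ has a subsequence of the form $u_n+v_n$, where $(u_n)$ is uniformly integrable and the $v_n$ have disjoint supports. By the Dunford–Pettis theorem we may assume that $x_n=u_n+v_n$ and that $u_n\to u$ weakly in $L^1$.

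Let $x\in\operatorname{core}(x_n)$. Then $x$ is the limit in measure, as $m\to\infty$, of finite convex combinations $\sum_{n\ge m}a_{m,n}x_n$. The sums $\sum_{n\geq m}a_{m,n}v_n$ tend to $0$ almost everywhere. Hence the sums $\sum_{n\geq m}a_{m,n}u_n$ tend to $x$ in measure, and in $L^1$ by uniform integrability. They also tend weakly to $u$, so $x=u$. This contradicts Lemma 5.4. □

Combining Theorem 5.5 with Proposition 5.1 gives the following characterization.

**Corollary 5.6.** *Fix a domination structure $\mathcal K$ satisfying (A1) and (2.1). Suppose that $X$ is locally convex, or that $X=L^p$ with $0\le p<1$ and $S$ is bounded in $L^1$. Then the following statements are equivalent:*

(i) *For every $F$ satisfying (A2) and (A3), problem (P) is well-posed at every strictly minimal solution.*

(ii) *$S$ is locally compact.*

**Remark 5.7.** By Theorem 5.2 and Corollary 5.6, statement (i) forces local compactness of closed convex subsets of $L^p[0,1]$ exactly when $p\ge1$. The exponent $1$ is also the threshold for moments under convergence in measure. The set $S_*$ has uniformly bounded moments of every order below $1$, and no example has a uniformly bounded first moment.

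## 6. Application to Uncertain Optimization

Let $\mathcal U\subseteq\mathbb R^N$ be a nonempty, compact, convex uncertainty set, and let $f:S_*\times\mathcal U\to Y$. Following [12, Section 6], we call $\bar x$ an *optimistic solution* if it is a minimal solution of (P) for the outcome sets
$$f_{\mathcal U}(x):=\{f(x,u)\mid u\in\mathcal U\}.$$

**Corollary 6.1.** *Let $\mathcal K$ satisfy (A1) and (2.1). Suppose that the set*
$$\Gamma:=\{(x,u,y)\in S_*\times\mathcal U\times Y\mid y\in f(x,u)+\mathcal K(f(x,u))\}$$
*is closed and that its section at every $y\in Y$ is convex. Then optimistic solutions exist. If $(x_n)$ is minimizing at an optimistic solution $\bar x$, then*
$$d\big(x_n,\{x\in S_*\mid f_{\mathcal U}(x)\sim f_{\mathcal U}(\bar x)\}\big)\to0$$
*in each space $L^p$, $0\le p<1$.*

*Proof.* Since $\mathcal U$ is compact, the projection of $\Gamma$ to $S_*\times Y$ is closed. The sections of this projection are the sets $f_{\mathcal U}(x)^\uparrow$ and $L(\{y\})$, so (A2) holds. Each $L(\{y\})$ is the projection of a convex set, so (A3) holds. Now apply Theorem 5.2. □

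For $Y=\mathbb R^m$ and $\mathcal K\equiv\mathbb R^m_+$, the hypotheses hold whenever every component of $f$ is jointly lower semicontinuous and quasiconvex. An example is the approximation of uncertain random targets,
$$f_i(x,u):=\arctan\mathbb E|x-a_i(u)|,$$
where the maps $a_i:\mathbb R^N\to L^0$ are affine and $\arctan(+\infty):=\pi/2$. Lower semicontinuity follows from Fatou's lemma.

## 7. Conclusion

For closed convex feasible sets in metrizable locally convex spaces, the hypothesis of [12, Theorem 5.13] can be weakened to local compactness of the feasible set, and no further. Without local convexity this limit disappears. The set $S_*\subset L^p$, $0\le p<1$, is nowhere locally compact, yet every problem on it that satisfies Assumption (A) is well-posed at its strictly minimal solutions. Under (2.1), these problems also have minimal solutions. We do not know whether a bounded, noncompact, closed convex set with property (H) can be centrally symmetric.
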